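\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\pr}{{\rm pr}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{{\rm var}}
\def\mS{\mathcal{S}}
\def\T{{\scriptscriptstyle\top}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\large\bf False Roots of Estimating Equations for\\ Nonignorable Non-Probability Survey Samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule
{\small
\begin{quotation}
\noindent
Nonignorable participation in a non-probability survey is usually corrected by solving estimating equations. Simulations by Liu, Yuan, Li and Wu (2024) suggest that their pseudo-likelihood avoids the multiple roots that affect calibration. We study how far such uniqueness can be guaranteed for a binary response under correctly specified logistic models. Suppose that there are $p\ge1$ continuous covariates and a continuous instrument, and that $m\ge p+1$ unbiased equations are analytic in these variables and do not depend on their distribution. We show that the equations can rule out a given false root for at most $m-p-1$ other values of the nonignorability parameter, and that this count is attained. Hence every finite system of this kind has a false root in some identifiable population, and no fixed finite list of analytic control totals can replace the reference sample. For the pseudo-likelihood, we give a lower bound on the distance from the truth to a false root, which is sharp as the participation probabilities tend to zero. We also construct populations with an independent instrument and arbitrarily many local maxima.

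\vspace{0.3cm}
\noindent
KEY WORDS \ Calibration, control totals, instrumental variable, multiple roots, nonignorable participation, pseudo likelihood.
\end{quotation}
}
\hrule

\section{Introduction}

Volunteer samples are often adjusted with the help of a reference probability sample that measures the same auxiliary variables. If participation is ignorable and logistic, the pseudo log-likelihood of Chen, Li and Wu (2020) is concave, so every root of its score equations is a global maximizer.

If participation depends on the response, the model can still be identified through an instrument, a variable that predicts the response and is excluded from the participation model (Wang, Shao and Kim, 2014). The parameters may then be estimated by calibration (Kott and Chang, 2010; Kim and Morikawa, 2023) or by the pseudo-likelihood of Liu et al.\ (2024), which also uses an outcome model for the participants. In the binary-response simulations of the latter paper, calibration had multiple roots in up to 48 of 500 runs, and the pseudo-likelihood never did. It is natural to ask whether this observation can be made into a guarantee, either for the pseudo-likelihood or for some better system of equations.

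Particular equations are known to fail. Dom\'inguez and Lobato (2004) gave conditional moment models in which even the optimal instruments lose identification. Morikawa and Kim (2021) and Li, Qin and Liu (2023) showed that weighting equations for nonignorable nonresponse can have several solutions, and the latter authors proposed a likelihood method as a remedy. Recent work handles the difficulty by assumption. Lee, Morikawa and Kim (2026) impose a unique root as a regularity condition. B\"ucker (2026) also presumes one, noting that a more relevant instrument need not remove a second root. To our knowledge, the literature on this model contains neither a lower bound over all choices of equations nor a sharp region of uniqueness for the pseudo-likelihood.

This paper works in the binary-response model used in the simulations and the application of Liu et al.\ (2024). Our contributions are (1) the exact number of analytic equations needed to rule out a false root, which shows that no finite system does so in every population with continuous auxiliary variables; (2) two populations with means near zero and one that cannot be distinguished by the non-probability sample together with a given finite list of analytic control totals; and (3) a separation bound for false roots of the pseudo score, sharp for small participation probabilities, with examples that have arbitrarily many local maxima. One step in the proof of (1), a Taylor expansion along all hyperplanes through a point, adapts an idea used by Timorin (2012) for maps that send lines into hyperplanes.

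Section 2 treats general estimating equations, and Section 3 treats the pseudo-likelihood. Section 4 discusses the scope of the results. All proofs are in the Appendix.

\section{Lower Bounds for Estimating Equations}

\subsection{Problem setup}

Let $(x_i,y_i,R_i)$, $i=1,\dots,N$, be independent copies of $(x,y,R)$. The response $y$ is binary, and $R$ indicates membership of the non-probability sample $\mS_A$. The auxiliary vector $x=(u^\T,z)^\T$ has an unknown distribution $G$. It consists of covariates $u\in\mathbb R^p$, $p\ge1$, and a scalar instrument $z$. Throughout, $G$ has bounded support and is not concentrated on a hyperplane. We observe $(x_i,y_i)$ on $\mS_A$, and $x_i$ with the design weight $d_i^B$ on a reference sample $\mS_B$. The finite population mean converges to $\mu=\e(y)$.

Write $\sigma(s)=e^s/(1+e^s)$. The two models are
\begin{equation}\label{models}
\begin{aligned}
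\pr(R=1\mid x,y)&=\{1+\exp(\alpha+u^\T\beta+\gamma y)\}^{-1},\\
\pr(y=1\mid x,R=1)&=r(x)=\sigma(\xi_0+u^\T\xi_1+\xi_2z),\qquad \xi_2\ne0 .
\end{aligned}
\end{equation}
Let $\theta=(\alpha,\beta^\T,\gamma)^\T$, with true value $\theta_0$. Since $\xi$ is consistently estimated from $\mS_A$, we hold it at its true value and allow all estimating functions to depend on it. Put
\[
c(x;\gamma)=\log\{1-r(x)+r(x)e^\gamma\},\qquad
r(x;\gamma)=\nabla_\gamma c(x;\gamma)=\sigma(\xi_0+u^\T\xi_1+\xi_2z+\gamma).
\]
By Bayes' rule, $\pr(y=1\mid x,R=0)=r(x;\gamma)$ and
\[
\pi(x;\theta)=\pr(R=1\mid x)=\sigma\{-\eta(x;\theta)\},\qquad
\eta(x;\theta)=\alpha+u^\T\beta+c(x;\gamma).
\]
Every triple $(G,\theta,\xi)$ thus defines a population. The derivative of $\eta(x;\theta)-\eta(x;\theta_0)$ in $z$ is $\xi_2\{r(x;\gamma)-r(x;\gamma_0)\}$. Hence $\theta_0$ is identifiable whenever $G$ has a positive density on an open set.

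Consider a system of $m$ estimating functions
\[
U(\theta)=\sum_{i\in\mS_A}a(x_i,y_i;\theta)-\sum_{i\in\mS_B}d_i^B\,k(x_i;\theta),
\]
and let $b(x;\theta)=\e\{a(x,y;\theta)\mid x,R=1\}$. The system is unbiased for every $G$ exactly when $k=\pi b$. In that case $N^{-1}\e\,U(\theta)$ equals
\begin{equation}\label{Psi}
\Psi(\theta)=\int b(x;\theta)\{\pi(x;\theta_0)-\pi(x;\theta)\}\,dG(x).
\end{equation}
Calibration on the totals of $k(x)$ has $b=k/\pi$. The pseudo score has, up to sign,
\begin{equation}\label{score}
b(x;\theta)=\{1,u^\T,r(x;\gamma)\}^\T .
\end{equation}
Reweighted scores and over-identified systems also have the form \eqref{Psi}. We call $\theta\ne\theta_0$ a \emph{false root} if $\Psi(\theta)=0$. At a false root, $U$ has mean zero for every sample size.

\subsection{The number of equations required}

Let $D\subset\mathbb R^{p+1}$ be a compact box with nonempty interior, and let $\mathcal G$ be the set of distributions with a positive continuous density on $D$. Fix a candidate $\theta$, for instance an ignorable one with $\gamma=0$. We say that $\theta_0$ \emph{crosses} $\theta$ if $\pi(\cdot\,;\theta_0)-\pi(\cdot\,;\theta)$ takes both signs on $D$. For each $\gamma_0\ne\gamma$, this holds on a nonempty open set of $(\alpha_0,\beta_0)$. Without crossing, the single equation with $b=1$ already rules out $\theta$.

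\begin{theorem}\label{thm:count}
Suppose that \eqref{models} holds, and fix $\theta$.
\begin{itemize}
\item[(a)] Let the $m$ components of $b(\cdot\,;\theta)$ be real-analytic on a neighbourhood of $D$. There is a set $E$ of at most $\max(m-p-1,0)$ numbers with the following property. For every $\gamma_0\notin E\cup\{\gamma\}$, and almost every $(\alpha_0,\beta_0)$ for which $\theta_0$ crosses $\theta$, there is a $G\in\mathcal G$ under which $\theta$ is a false root.
\item[(b)] For any $\gamma_1,\dots,\gamma_n$, there is an analytic system with $m=p+1+n$ that has no false root whenever $\gamma_0\in\{\gamma_1,\dots,\gamma_n\}$ and $G\in\mathcal G$.
\end{itemize}
\end{theorem}

Each value of $\gamma_0$ to be guarded against therefore costs exactly one equation, and no finite analytic system guards against an interval. No regularity in $\theta$ is assumed. Splines and cell indicators are covered by taking $D$ inside one of their pieces.

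\begin{remark}
The conclusion depends on the outcome model. Suppose that the participants' response is Poisson, or normal with constant variance. Then $c(x;\gamma)=\log\e(e^{\gamma y}\mid x,R=1)$ is an affine function of the conditional mean, so $\eta(\cdot\,;\theta)-\eta(\cdot\,;\theta_0)$ lies in the span of $(1,u,\nabla_\gamma c)$. By the proof of part (b), the $p+2$ pseudo score equations then have no false root in any identifiable population.
\end{remark}

\subsection{Estimation of the population mean from control totals}

Calibration needs only population totals, whereas the pseudo-likelihood needs the records of $\mS_B$. The next result shows that a longer list of analytic totals cannot always take the place of these records.

\begin{corollary}\label{cor:totals}
Let $k(x)$ be any finite vector of functions analytic on a neighbourhood of $D$, and let $0<\epsilon<1/2$. There are two populations satisfying \eqref{models}, with the same $\xi$ and with distributions of $x$ in $\mathcal G$, that have the same law of $(R,Rx,Ry)$ and the same value of $\e\{k(x)\}$, while $\mu<\epsilon$ in one and $\mu>1-\epsilon$ in the other.
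\end{corollary}

An estimator computed from $N$, $\mS_A$ and $\e\{k(x)\}$ has the same distribution in both populations. In one of them it misses $\mu$ by at least $1/2-\epsilon$ with probability at least $1/2$, however large $N$ is. With the reference records, both populations are identifiable.

Finitely many totals do suffice if $\gamma$ has a known bound and the effect of the instrument has a known lower bound.

\begin{proposition}\label{prop:margin}
Suppose that \eqref{models} holds, $|\gamma_0|\le\Gamma$, and
\[
\e[\var\{r(x)\mid u,R=0\}\mid R=0]\ge\nu^2
\]
for some $\Gamma,\nu>0$. Put $q=\tanh(\Gamma/2)$, and choose $n$ with $q^n\le(1-q)\nu/6$. Then calibration on $\{1,u^\T,r(x),\dots,r(x)^n\}$ has no false root with $|\gamma|\le\Gamma$.
\end{proposition}

For fixed $\Gamma$, this system has $p+O\{\log(1/\nu)\}$ equations. By Theorem \ref{thm:count}, no single finite analytic system works for all $\nu>0$.

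\section{Roots of the Pseudo Score Equations}

The populations in Theorem \ref{thm:count} may have strong dependence between $z$ and $u$. We now show that the pseudo-likelihood has false roots even without such dependence, and we locate the nearest possible one. Divided by $N$, the pseudo log-likelihood has expectation
\[
\mathcal L(\theta)=\e\big[\pi(x;\theta_0)\log\pi(x;\theta)+\{1-\pi(x;\theta_0)\}\log\{1-\pi(x;\theta)\}\big].
\]
Its gradient is $-\Psi(\theta)$, with $b$ given by \eqref{score}.

\subsection{A sharp separation bound}

We measure the strength of the instrument among participants by
\[
\kappa(\gamma)=\mathop{\rm ess\,inf}_u\
\frac{\var\{r(x;\gamma)\mid u,R=1\}^{1/2}}
{\e\{r(x;\gamma)\mid u,R=1\}\;\e\{1-r(x;\gamma)\mid u,R=1\}} .
\]
For a weak instrument, the ratio is close to the conditional standard deviation of $\xi_2z$. For $d>0$, define
\[
K(d)=\frac{e^d-1-d}{2\{d(e^d-1)\}^{1/2}}=\sinh\Big(\frac12\log\frac{e^d-1}{d}\Big).
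\]
This function increases from zero to infinity, and $K(d)\sim d/4$ as $d\to0$.

The examples use the following setting, in which only the law of $u$ is left to be chosen.
\begin{itemize}
\item[(S)] There are $p=2$ covariates. The parameters $\theta_0$ and $\xi$ are given, with $\beta_0$ and $\xi_1$ linearly independent. The instrument is independent of $u$ and has a given bounded, nondegenerate law that is symmetric about its mean.
\end{itemize}
Under (S), let $\kappa_0$ be the coefficient of variation of $\exp(\xi_2z)$.

\begin{theorem}\label{thm:radius}
Suppose that \eqref{models} holds, and let $0<\epsilon<1$.
\begin{itemize}
\item[(a)] For any $p$ and $G$, let $\theta$ be a false root of the pseudo score with $\pi(x;\theta)\le\epsilon$ almost surely. Then $\gamma\ne\gamma_0$ and
\[
K(|\gamma-\gamma_0|)\ge(1-\epsilon)^2\kappa(\gamma).
\]
\item[(b)] Under {\rm(S)}, let $K(d)>\kappa_0$. There is a four-point law of $u$ under which the pseudo score has a false root with $\pi(x;\theta)\le\epsilon$ almost surely, $|\kappa(\gamma)-\kappa_0|\le\epsilon$, and $|\gamma-\gamma_0|<d$.
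\end{itemize}
\end{theorem}

As $\epsilon\to0$, the radius of uniqueness guaranteed by an instrument of strength $\kappa$ is therefore exactly the solution $d$ of
\[
\frac{e^d-1}{d}=\big(\kappa+\sqrt{1+\kappa^2}\big)^2 .
\]
Small participation probabilities are typical of opt-in surveys.

The simulation model of Liu et al.\ (2024) satisfies (S), with $\beta_0=(-0.7,1.5)^\T$, $\xi_1=(1.2,1.2)^\T$, $\xi_2=1$ and $z$ uniform on $[0,3]$. Here $\kappa_0^2=1.5\coth(1.5)-1\approx0.657$. Changing only the law of $u$ can thus produce a false root with $|\gamma-\gamma_0|<2.48$. For a binary instrument with two equally likely values, $\kappa_0<1$ whatever the size of $\xi_2$. Since $K(2.88)>1$, no such instrument guarantees uniqueness as far as $|\gamma-\gamma_0|=2.88$.

\subsection{Local maxima}

A root that is a saddle point can be recognized locally. The next result shows that false roots can also be local maxima.

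\begin{theorem}\label{thm:many}
Suppose that \eqref{models} and {\rm(S)} hold. For every $n\ge1$, there is a law of $u$ on $n+3$ points under which $\mathcal L$ has at least $n$ strict local maxima other than $\theta_0$. Suppose also that $\mS_B$ is a simple random sample whose size tends to infinity. Then, with probability tending to one, the pseudo log-likelihood with $\xi$ estimated by maximum likelihood has a local maximum in any fixed neighbourhood of each of these points.
\end{theorem}

The theorem includes the case where $\mS_B$ is a census. It therefore also applies to the likelihood of $R$ given $x$ in the ordinary nonresponse problem.

\section{Additional Remarks}

These results do not contradict the consistency of the global maximizer, because an identifiable $\theta_0$ is the unique global maximizer of $\mathcal L$. They show that finding a root, or even a local maximum, is not enough. The pseudo log-likelihood is concave in $(\alpha,\beta)$ for each $\gamma$, so a scan of its profile over $\gamma$ is an inexpensive safeguard.

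The constructions are worst cases. Those of Section 3 place most of the population where $x$ nearly determines the response, and the local maxima in Theorem \ref{thm:many} lie far from $\gamma_0$. Theorem \ref{thm:count} does not cover equations that adapt to an estimate of $G$, such as those with estimated nuisance functions in Lee et al.\ (2026). We do not know whether its analyticity assumption can be removed, or whether the logarithmic order in Proposition \ref{prop:margin} is optimal.

\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}
\section*{Appendix: Proofs}

Write $\pi_0=\pi(x;\theta_0)$, $\pi=\pi(x;\theta)$, $\delta=\gamma-\gamma_0$, $H(u)=\alpha-\alpha_0+u^\T(\beta-\beta_0)$, and
\[
v(x)=\eta(x;\theta)-\eta(x;\theta_0)=H(u)+c(x;\gamma)-c(x;\gamma_0).
\]
Direct calculation gives
\begin{equation}\label{ident}
\pi_0-\pi=\pi_0(1-\pi)(1-e^{-v})=\pi(1-\pi_0)(e^v-1).
\end{equation}
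In particular, $\pi_0-\pi$ has the sign of $v$.

\subsection*{A.1 Proof of Theorem \ref{thm:count}}

For (a), replace the components of $b$ by a basis of their span, which does not increase $m$. If the span is zero, there is nothing to prove. The analytic functions on the interior of $D$ form an integral domain. In its field of fractions, let $\mathbb F$ be the subfield generated over $\mathbb R$ by $b_2/b_1,\dots,b_m/b_1$. The transcendence degree of $\mathbb F$ is at most $m-1$.

Fix $\gamma_0\ne\gamma$ and put $t(x)=c(x;\gamma)-c(x;\gamma_0)$. Since $\partial t/\partial z$ never vanishes, $x\mapsto(u,t)$ is an analytic diffeomorphism from the interior of $D$ onto an open set $D'$. In these coordinates,
\[
v=t-\rho_0-\rho^\T u,\qquad \rho_0=\alpha_0-\alpha,\quad \rho=\beta_0-\beta,
\]
so the zero set of $v$ is a hyperplane.

\medskip\noindent
\emph{Step 1: a separation argument.}
The values of $\Psi(\theta)$ for $G\in\mathcal G$ form a convex set. If this set omits zero, some unit vector $\lambda$ satisfies $\lambda^\T\Psi(\theta)\ge0$ for all $G\in\mathcal G$. Letting $G$ approach point masses gives
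\begin{equation}\label{sep}
\lambda^\T b(x)\,v(x)\ge0\quad\text{for all }x\in D .
\end{equation}
By continuity, $\lambda^\T b$ then vanishes on $\{v=0\}\cap D'$.

Let $\mathcal B$ be the set of crossing pairs $(\rho_0,\rho)$ for which \eqref{sep} holds with some unit vector. It is measurable, being the intersection of an open set and a closed set. Define $E$ as the set of $\gamma_0\ne\gamma$ for which $\mathcal B$ has positive Lebesgue measure. It remains to bound the size of $E$.

\medskip\noindent
\emph{Step 2: if $\gamma_0\in E$, then $u_1,\dots,u_p$ and $t$ are algebraic over $\mathbb F$.}
Every crossing hyperplane meets $D'$. It therefore contains a point $(u^*,t^*)$ with $u^*$ rational, lying in a ball $O\subset D'$ with rational centre and radius. There are countably many pairs $(u^*,O)$, so one pair serves for a subset of $\mathcal B$ of positive measure. Parametrize these hyperplanes by $t^*=\rho_0+\rho^\T u^*$ and $\rho$. By Fubini's theorem, there are two distinct points $(u^*,t_1^*)$ and $(u^*,t_2^*)$ in $O$ such that, for each of them, the slopes $\rho$ of the hyperplanes in $\mathcal B$ through that point form a set of positive measure.

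Fix $l\in\{1,2\}$ and expand $b_j\{u,\,t_l^*+\rho^\T(u-u^*)\}$ in powers of $u-u^*$. Each coefficient is a polynomial in $\rho$. Arrange the coefficients in a matrix $W(\rho)$, with one row for each monomial and one column for each $j$. By Step 1, $W(\rho)$ has a nonzero kernel for a set of $\rho$ of positive measure. All its $m\times m$ minors therefore vanish identically, and its rank over the field $\mathbb R(\rho)$ is less than $m$. Clearing denominators gives a nonzero vector $\lambda_l(\rho)$ of polynomials with $W(\rho)\lambda_l(\rho)=0$. The intersection of a hyperplane with $O$ is connected, so analyticity yields
\begin{equation}\label{pencil}
\lambda_l(\rho)^\T b(u,t)=0
\quad\text{whenever }(u,t)\in O\text{ and }t-t_l^*=\rho^\T(u-u^*).
\end{equation}

Choose constants $\rho_2,\dots,\rho_p$ for which both $\lambda_1$ and $\lambda_2$ remain nonzero as polynomial vectors in $\rho_1$. Put
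\[
s_l=\frac{t-t_l^*-\sum_{i\ge2}\rho_i(u_i-u_i^*)}{u_1-u_1^*}.
\]
By \eqref{pencil} and the identity theorem, the function $s_l$ is a root of the polynomial
\[
X\longmapsto\lambda_l(X,\rho_2,\dots,\rho_p)^\T b/b_1 .
\]
This polynomial has coefficients in $\mathbb F$, and it is nonzero because the $b_j$ are linearly independent. Hence $s_1$ and $s_2$ are algebraic over $\mathbb F$. So is $u_1$, because
\[
s_1-s_2=\frac{t_2^*-t_1^*}{u_1-u_1^*}.
\]
The same argument applies to every $u_i$. The formula for $s_1$ then shows that $t$ is algebraic over $\mathbb F$.

\medskip\noindent
\emph{Step 3: counting.}
Let $\gamma_1,\dots,\gamma_n$ be distinct elements of $E$, with $n\ge1$. Put $\omega=\exp(\xi_0+u^\T\xi_1+\xi_2z)$. The corresponding functions $t$ are
\[
t_j=\log(1+e^\gamma\omega)-\log(1+e^{\gamma_j}\omega).
\]
We claim that $u_1,\dots,u_p,t_1,\dots,t_n$ are algebraically independent over $\mathbb R$. Since $(u,\omega)$ are coordinates, a relation among them would give a nonzero polynomial $P$ with $P(t_1,\dots,t_n)=0$ on an interval of $\omega$. Continue this identity analytically in $\omega$. A loop around $-e^{-\gamma_j}$ alone changes $t_j$ by $\pm2\pi\mathrm i$ and leaves the other functions unchanged. Thus $P$ vanishes on a translate of $(2\pi\mathrm i\mathbb Z)^n$, which forces $P=0$.

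By Step 2, these $p+n$ independent functions are all algebraic over $\mathbb F$. Hence $p+n\le m-1$, which proves (a).

\medskip
For (b), let $b$ consist of $1$, $u$ and $c(x;\gamma)-c(x;\gamma_j)$ for $j=1,\dots,n$. If $\gamma_0=\gamma_j$, then $v=\lambda^\T b$ for some $\lambda$. It follows that $\lambda^\T\Psi(\theta)=\e\{v(\pi_0-\pi)\}$, which is positive for $\theta\ne\theta_0$. \qed

\subsection*{A.2 Proof of Corollary \ref{cor:totals}}

Choose $\theta$ so that $r(x;\gamma)<\epsilon/2$ and $\pi<\epsilon/2$ on $D$. Apply Theorem \ref{thm:count}(a) to $b=(1,k^\T)^\T/\pi$, taking $\gamma_0\notin E$ so large that $r(x;\gamma_0)>1-\epsilon/2$ on $D$. This gives $\theta_0$ and $G\in\mathcal G$ with $\Psi(\theta)=0$.

Put $dG'=(\pi_0/\pi)\,dG$. The equation $\Psi(\theta)=0$ says that $G'$ is a probability distribution and that $\int k\,dG'=\int k\,dG$. Since $\pi\,dG'=\pi_0\,dG$, the populations $(G',\theta,\xi)$ and $(G,\theta_0,\xi)$ have the same law of $(R,Rx,Ry)$. Their common participation rate is below $\epsilon/2$. The first mean is therefore below $\epsilon$, and the second exceeds $(1-\epsilon/2)^2>1-\epsilon$. \qed

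\subsection*{A.3 Proof of Proposition \ref{prop:margin}}

By \eqref{ident}, a root satisfies $\e\{(e^v-1)F\mid R=0\}=0$ for every $F$ in the span of the calibration variables. If $\gamma=\gamma_0$, the choice $F=v$ gives $\theta=\theta_0$.

Otherwise, let $\tau=\tanh(\gamma/2)$, $\tau_0=\tanh(\gamma_0/2)$ and $\Delta=|\tau-\tau_0|\in(0,2)$. Up to an affine function of $u$, the function $v$ equals
\[
\log\{1+\tau(2r-1)\}-\log\{1+\tau_0(2r-1)\},\qquad r=r(x).
\]
Truncating both power series at degree $n$ gives an $F$ in the span with
\[
|F-v|\le\sum_{j>n}\frac{|\tau^j-\tau_0^j|}{j}\le\frac{\Delta q^n}{1-q}\le\frac{\Delta\nu}{6}=:\chi .
\]
Here $\chi\le1/6$, because $\nu\le1/2$. We have $(e^v-1)F\ge|e^v-1|(|v|-\chi)$. The right side is at least $\min(v^2,1)/4$ when $|v|\ge2\chi$, and at least $-\chi^2/2$ otherwise. In both cases,
\[
(e^v-1)F\ge\tfrac14\min(v^2,1)-2\chi^2 .
\]
For fixed $u$, we have $|\partial v/\partial r|\ge\Delta/2$ on $[0,1]$. Hence $\min(|v|,1)\ge\Delta|r-r^*(u)|/2$, where $r^*(u)$ minimizes $|v|$ over $r\in[0,1]$. It follows that
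\[
\e\{(e^v-1)F\mid R=0\}\ge\Delta^2\nu^2\Big(\frac1{16}-\frac1{18}\Big)>0,
\]
so $\theta$ is not a root. \qed

\subsection*{A.4 Proof of Theorem \ref{thm:radius}(a)}

Put $s=r(x;\gamma)$. Then $e^{-v}=e^{-H}(1-s+se^{-\delta})$, and \eqref{ident} gives
\begin{equation}\label{radial}
(\theta-\theta_0)^\T\Psi(\theta)
=\e\big[\pi_0(1-\pi)\{1-e^{-H}(1-s+se^{-\delta})\}(H+\delta s)\big].
\end{equation}
If $\delta=0$, this is positive for $\theta\ne\theta_0$. Let $d=|\delta|>0$. It suffices to show that \eqref{radial} is positive when $K(d)<(1-\epsilon)^2\kappa(\gamma)$. The substitution $(s,H,\delta)\mapsto(1-s,H+\delta,-\delta)$ leaves both \eqref{radial} and $\kappa(\gamma)$ unchanged, so we may take $\delta=-d$.

Fix $u$. Let $\bar s$ and $V$ be the mean and variance of $s$ under the law of $z$ proportional to $\pi_0(1-\pi)\,G(dz\mid u)$. This is the participants' conditional law, reweighted by a factor in $[1-\epsilon,1]$. If that factor has mean $f$, the variance is multiplied by at least $(1-\epsilon)/f$, and the means of $s$ and $1-s$ by at most $1/f$. Since $f\ge1-\epsilon$,
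\begin{equation}\label{Vlow}
V\ge(1-\epsilon)^4\kappa(\gamma)^2\,\bar s^2(1-\bar s)^2 .
\end{equation}

The last two factors in \eqref{radial} are affine in $s$. Put $X=1+\bar s(e^d-1)$. The mean of their product, multiplied by $e^H$, is
\begin{equation}\label{twoterms}
d(e^d-1)V-(X-e^H)(H-d\bar s).
\end{equation}
Let $M=Xe^{-d\bar s}\ge1$ and $h=H-d\bar s$. We have $(M-e^h)h\le(M-1)^2/4$: the left side is negative for $h<0$, and is at most $(M-1-h)h$ for $h\ge0$. Therefore
\begin{equation}\label{deficit}
(X-e^H)(H-d\bar s)\le\tfrac14e^{-d\bar s}(X-e^{d\bar s})^2 .
\end{equation}
The integral formula for a second divided difference gives
\[
X-e^{d\bar s}=\bar s(1-\bar s)\,d^2I(d\bar s),\qquad
I(w)=\iint_{t_1,t_2\ge0,\ t_1+t_2\le1}e^{t_1w+t_2d}\,dt_1\,dt_2 .
\]
For $w\le d$, exchanging $t_1$ and $t_2$ shows that $\iint(t_2-t_1)e^{t_1w+t_2d}\,dt_1\,dt_2\ge0$. Since $t_1+t_2\le1$, we obtain $I'(w)\le I(w)/2$. Thus, for $0\le w\le d$,
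\[
e^{-w/2}I(w)\le I(0)=(e^d-1-d)/d^2 .
\]
Combining this with \eqref{Vlow} and \eqref{deficit}, we find that \eqref{twoterms} is at least
\[
d(e^d-1)\,\bar s^2(1-\bar s)^2\big\{(1-\epsilon)^4\kappa(\gamma)^2-K(d)^2\big\}>0 .
\]
Integration over $u$ completes the proof. \qed

\subsection*{A.5 A construction under (S)}

Fix a constant $a$, and use the affine coordinates
\[
w=\xi_0+u^\T\xi_1+\gamma_0,\qquad \zeta=\alpha_0+u^\T\beta_0-a
\]
on the plane of $u$. With $\Lambda(s)=\log(1+e^s)$, we have
\[
\eta(x;\theta_0)=a+\zeta+c(x;\gamma_0),\qquad
v=H+\Lambda(w+\xi_2z+\delta)-\Lambda(w+\xi_2z).
\]
Give mass one to each of three \emph{anchors} $(w,\zeta)=(-L,0),(-2L,0),(L,1)$. Give mass $\varrho m_j$ to each of finitely many fixed \emph{probes} $(w_j,\zeta_j)$. We omit the normalizing constant, which affects neither roots nor maxima.

Let $Q(\delta)=\min_{\alpha,\beta}\{\mathcal L(\theta_0)-\mathcal L(\theta)\}$, so that $Q\ge0$ and $Q(0)=0$. The function being minimized is coercive and has a positive definite Hessian in $(\alpha,\beta)$. Its minimizer is therefore unique, and $Q$ is analytic by the implicit function theorem. Critical points of $Q$ give roots of $\Psi$, and strict local minima of $Q$ give strict local maxima of $\mathcal L$. At probe $j$, define
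\begin{align*}
v_j&=\Lambda(w_j+\xi_2z+\delta)-\Lambda(w_j+\xi_2z)-\delta\zeta_j,\\
q_j(\delta)&=\e_z\big([\pi_0-\sigma\{-\eta(x;\theta_0)-v_j\}]\,\{\sigma(w_j+\xi_2z+\delta)-\zeta_j\}\big).
\end{align*}

\noindent
\emph{Claim.} Let $L\to\infty$ and then $\varrho\to0$. Uniformly for $\delta$ in a compact set,
\[
Q'(\delta)/\varrho\longrightarrow\sum_jm_jq_j(\delta),
\]
and the minimizing $v$ tends to zero at the anchors and to $v_j$ at probe $j$.

\medskip
To prove the claim, parametrize $H$ by $g\in\mathbb R^3$ as
\[
H=-\delta\zeta+(2-3\zeta+w/L)g_1+(2\zeta-1-w/L)g_2+\zeta g_3 .
\]
At anchor $i$, we have $v=g_i+O(e^{-L})$ and $\partial v/\partial\delta=O(e^{-L})$, and $\eta(x;\theta_0)$ has a finite limit. At each probe, the coefficients of $g$ converge. In the iterated limit, the objective therefore converges locally uniformly to a sum of three Bernoulli Kullback--Leibler divergences. This sum is free of $\delta$ and is uniquely minimized at $g=0$. By convexity in $g$, the minimizers tend to zero, uniformly in $\delta$. Finally, $Q'(\delta)$ is the partial derivative of the objective in $\delta$ at the minimizing $g$. This derivative is the mass-weighted sum of $\e_z\{(\pi_0-\pi)\,\partial v/\partial\delta\}$ over the support points. The anchors contribute $O(e^{-L})$, and the claim follows.

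\subsection*{A.6 Proof of Theorem \ref{thm:radius}(b)}

Choose $a$ with $\sigma(-a+|\gamma_0|+1)\le\epsilon$. Put
\[
Z=e^{\xi_2z},\qquad A_1=\frac{1-e^{-d}}{d},\qquad A_2=e^{-d},\qquad \tau=\frac{A_1+A_2}{2}\,\e Z .
\]
Use a single probe $(w_1,\zeta_1)=(\log\lambda,\lambda\tau)$ with $m_1=1$. As $\lambda\to0$, we have $v_1=\lambda\{Z(e^\delta-1)-\tau\delta\}+O(\lambda^2)$ and $\eta(x;\theta_0)\to a$. Since $(A_1-A_2)^2/(4A_1A_2)=K(d)^2$,
\begin{align*}
\lambda^{-2}q_1(-d)\ \longrightarrow\ &-d\,\sigma'(a)\,\e\{(A_1Z-\tau)(A_2Z-\tau)\}\\
&=d\,\sigma'(a)A_1A_2(\e Z)^2\{K(d)^2-\kappa_0^2\}>0 .
\end{align*}
Take $\lambda$ small, then $\varrho$ small, and then $L$ large. By the claim, $Q'(-d)>0$. Because $Q(-d)\ge0=Q(0)$, the maximum of $Q$ on $[-d,0]$ is attained in the interior. It gives a false root with $0<|\delta|<d$.

At this root $|v|\le1$ at all four points. Since $\zeta\ge0$ and $|c(x;\gamma_0)|\le|\gamma_0|$, we have $\pi\le\epsilon$. At each point, $\pi_0$ tends to a positive constant in $z$, so the participants' law of $z$ tends to its population law. The ratio defining $\kappa(\gamma)$ then tends, uniformly for $\delta\in[-d,0]$, to the coefficient of variation of $Z$ where $w\to-\infty$, and to that of $1/Z$ where $w\to\infty$. By symmetry, both equal $\kappa_0$. \qed

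\subsection*{A.7 Proof of Theorem \ref{thm:many}}

The idea of superposing examples at separated scales is familiar from Auer, Herbster and Warmuth (1996). Define
\[
J(s)=\e_z\big([\sigma(-a)-\sigma\{-a+1-\Lambda(s+\xi_2z)\}]\,\sigma(s+\xi_2z)\big).
\]
Then $|J|\le1$, and $J(s)\to0$ as $s\to-\infty$. Since $z$ is bounded, there are $s_-<s_+$ with $J(s_-)<0<J(s_+)$. Choose $M>1$ with $1/(M-1)<\min|J(s_\pm)|$. For all sufficiently large $S>s_+-s_-$ and every $i=1,\dots,n$, the sum
\[
\sum_{j=1}^nM^jJ\{s_\pm+(i-j)S\}
\]
has the sign of $J(s_\pm)$. Indeed, the terms with $j<i$ total at most $M^i/(M-1)$ in absolute value, and those with $j>i$ vanish as $S\to\infty$.

Fix such an $S$, and take the probes $(w_j,\zeta_j)=(-T-jS,\,1/T)$ with $m_j=M^j$. As $T\to\infty$, we have $q_j(T+s)\to J(s-jS)$. Take $T$ large, then $\varrho$ small, and then $L$ large. The claim gives
\[
Q'(T+iS+s_-)<0<Q'(T+iS+s_+),\qquad i=1,\dots,n .
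\]
Thus $Q$ has an interior minimum in each of $n$ disjoint intervals of positive $\delta$. These minima are strict, because $Q$ is analytic and not constant.

For the sample statement, $x$ is bounded and not concentrated on a hyperplane, so the logistic maximum likelihood estimator of $\xi$ is consistent. The summands of the pseudo log-likelihood are bounded and Lipschitz in $(\theta,\xi)$ on compact sets. Hence the pseudo log-likelihood, divided by $N$, converges in probability to $\mathcal L$ uniformly on compact sets. Around each strict local maximum, take a small closed ball on whose boundary $\mathcal L$ is strictly below its value at the centre. With probability tending to one, the sample criterion attains its maximum over each ball in the interior. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Auer, P., Herbster, M. and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. \emph{Advances in Neural Information Processing Systems}, 8.
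\item B\"ucker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.
\item Chen, Y., Li, P. and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. \emph{Journal of the American Statistical Association}, 115, 2011--2021.
\item Dom\'inguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica}, 72, 1601--1615.
\item Kim, J. K. and Morikawa, K. (2023). An empirical likelihood approach to reduce selection bias in voluntary samples. \emph{Calcutta Statistical Association Bulletin}, 75, 8--27.
\item Kott, P. S. and Chang, T. (2010). Using calibration weighting to adjust for nonignorable unit nonresponse. \emph{Journal of the American Statistical Association}, 105, 1265--1275.
\item Lee, D., Morikawa, K. and Kim, J. K. (2026). A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937.
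\item Li, P., Qin, J. and Liu, Y. (2023). Instability of inverse probability weighting methods and a remedy for nonignorable missing data. \emph{Biometrics}, 79, 3215--3226.
\item Liu, Y., Yuan, M., Li, P. and Wu, C. (2024). Statistical inference with nonignorable non-probability survey samples. arXiv:2410.02920.
\item Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal estimation with nonignorable nonresponse data. \emph{Annals of Statistics}, 49, 2991--3014.
\item Timorin, V. (2012). Planarizations and maps taking lines to linear webs of conics. \emph{Mathematical Research Letters}, 19, 899--907.
\item Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statistica Sinica}, 24, 1097--1116.
\end{list}
}

\end{document}
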